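\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage[margin=1.25in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dprod}[2]{\langle #1, #2\rangle}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}

\begin{document}
\title{Tensor Products and Approximate Superposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle
\begin{abstract}
Under exact superposition, every binding of $n$ vectors in $\R^d$ factors through the tensor product, and errorless unbinding needs $d^n$ dimensions. We determine, up to constants depending on $n$, how much superposition can be relaxed before these conclusions fail. For $n \geq 2$ and $d \leq m \leq d^n/2$, the least relative violation of superposition that permits errorless unbinding in dimension $m$ is of order $\sqrt{d/m}/\log d$. This tends to zero even for dimension-preserving bindings. A binding with violation $\epsilon$ is within $O(\epsilon (d/\log N)^{(n-1)/2})$ of a linear image of the tensor product, modulo a subspace of dimension $N$, and this order is optimal for all $d^{3/2} \leq N \leq e^d$. In particular, doubling the number of tuples that can be bound orthonormally costs a violation of exact order $(\log d/d)^{(n-1)/2}$.
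\end{abstract}

\newpage
\section{Intro}
Qiu \cite{qiu} singled out the tensor product among the bindings of vector symbolic architectures (VSA) and hyperdimensional computing (HDC). Operations that respect superposition are multilinear, so every binding derives from the tensor product and no smaller representation unbinds without error. Thresholding and cleanup, however, are not linear. In this note we ask how far the hypothesis of exact superposition can be weakened, and we give matching bounds and examples for generality, unbinding, and capacity.

For exactly bilinear operations, Hiratani and Sompolinsky \cite{hs} showed that compression to $m \ll d^2$ dimensions leaves a squared unbinding error of order $d/m$ per stored pair. The closest work on approximately linear operations is in Banach space theory. An approximately additive map of one argument between $d$-dimensional Euclidean spaces is close to a linear map with a loss of $\log d$, and this loss is necessary \cite{elp,kp}. For the analogous problem about polynomials of degree $n+1$ on the Euclidean ball, Brudnyi and Kalton \cite{bk} bounded the loss between $\log d$ and $d^{(n-1)/2}\log d$. We know of no earlier work on the tradeoffs with dimension proved here. Borrowed arguments are credited where they appear.

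\section{The Tensor Product and the Superposition Defect}
All embedding spaces are finite-dimensional real Euclidean spaces, and $V = \R^d$. The order $n$ is fixed and $d$ is large in terms of $n$. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $n$. For a random vector $X$ we write $\|X\|_2 = (\E|X|^2)^{1/2}$. A \emph{unit tuple} is a tuple of unit vectors.

\begin{definition}[Superposition Defect]
An \textbf{operation} is a Borel map $F: V_1 \times \cdots \times V_n \to W$ that commutes with multiplication by real scalars in each argument. Its \textbf{defect} is the least $\epsilon$ such that, in every position $i$ and for all arguments,
\[
|F(\ldots,x+y,\ldots) - F(\ldots,x,\ldots) - F(\ldots,y,\ldots)| \leq \epsilon\,(|x|+|y|)\prod_{l \neq i}|v_l|,
\]
where the $v_l$ are the remaining arguments. An $n$-order \textbf{binding} is an operation $\psi: V^n \to W$.
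\end{definition}

Defect zero is multilinearity. Expansion in a basis shows that an operation of finite defect is bounded on unit tuples. Expanding one argument at a time also gives
\begin{equation}\label{Eq:Expand}
\Big|F(x_1+y_1,\ldots,x_n+y_n) - \sum F(w_1,\ldots,w_n)\Big| \leq n\epsilon \prod_{i=1}^n (|x_i|+|y_i|),
\end{equation}
where the sum has $2^n$ terms and each $w_i$ is either $x_i$ or $y_i$.

Although the definition involves two summands, it controls superpositions of any length. This is a case of a theorem of Kalton \cite{kalton}.

\begin{lemma}[Long Superpositions]
If $F: V \to W$ has defect $\epsilon$, then $|F(\sum x_j) - \sum F(x_j)| \leq 6\epsilon \sum |x_j|$.
\begin{proof}
Assume that the $x_j$ are non-zero and $\sum |x_j| = 1$. Let $X = x_j/|x_j|$ with probability $|x_j|$. Then $\E X = \sum x_j$ and $\E F(X) = \sum F(x_j)$. Let $Y_t$ be the average of $t$ independent copies of $X - \E X$. We have
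\[
|\E F(X) - F(\E X) - \E F(Y_1)| \leq 2\epsilon, \qquad |\E F(Y_{2t}) - \E F(Y_t)| \leq \epsilon/\sqrt{t}.
\]
Since $\E F(Y_t) \to 0$, summing over $t = 1,2,4,\ldots$ gives $|\E F(Y_1)| \leq 4\epsilon$.
\end{proof}
\end{lemma}

Our bounds are expressed through the function
\[
\Lambda_n(s) = \begin{cases} \log(2+s) & n = 1,\\ (1+s)^{(n-1)/2} & n \geq 2. \end{cases}
\]

\subsection{Smoothing a Binding}
We first show that a binding of small defect is uniformly close to a smooth one. The idea is to hide a tuple in a random superposition of $s$ tuples. This changes the binding by about $\epsilon\Lambda_n(s)$ per tuple, and it lets us add Gaussian noise of length $\sqrt{s}$ at the same cost.

Say that $\psi$ is \emph{$B$-multilinear in mean square} if, for all independent square-integrable random vectors $Y_1,\ldots,Y_n$ in $V$, there is a multilinear map $T$ with
\[
\|(\psi - T)(Y_1,\ldots,Y_n)\|_2 \leq B \prod_i \|Y_i\|_2 .
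\]
Here $T$ may depend on the distributions of the $Y_i$.

Let $s \in \{1,2,4,\ldots\}$ and $\kappa = d/s$. Let $\xi_1,\ldots,\xi_n$ be independent centered Gaussian vectors in $V$ with covariance $I/\kappa$, so that $\E|\xi_i|^2 = s$. Let $\mathcal{H}$ be the space of square-integrable real functions of $(\xi_1,\ldots,\xi_n)$. For a unit vector $v$ and a unit tuple $\bv$, put
\[
\ell(\xi,v) = e^{-\kappa/2}\sinh(\kappa\dprod{\xi}{v}), \qquad \Phi(\bv) = \prod_{i=1}^n \ell(\xi_i,v_i) \in \mathcal{H}.
\]
The variable $\kappa\dprod{\xi_1}{v}$ is Gaussian with variance $\kappa$, and direct integration gives
\begin{equation}\label{Eq:Phi}
\|\Phi(\bv)\|_2^2 = (\sinh \kappa)^n, \qquad \|\ell(\xi_1,v) - \kappa\dprod{\xi_1}{v}\|_2^2 = \sinh\kappa - \kappa .
\end{equation}

\begin{lemma}[Smoothing]\label{Lm:Smooth}
Let $\psi: V^n \to W$ have defect $\epsilon$ and be $B$-multilinear in mean square. There are a multilinear map $T$ and a linear map $A: \mathcal{H} \to W$, of Hilbert--Schmidt norm at most $\rho = B(2s)^{n/2}$, such that every unit tuple satisfies
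\[
|\psi(\bv) - T(\bv) - A\Phi(\bv)| \leq C\epsilon\Lambda_n(s).
\]
\begin{proof}
\emph{Step 1: duality.} The admissible maps $A$ form a weakly compact set, and the required inequality at tuples of basis vectors confines $T$ to a bounded set. By compactness, it suffices to treat a finite set $\Omega$ of unit tuples.

Give $W^\Omega$ the maximum norm. The maps $T + A\Phi$ form a closed convex subset, namely a subspace plus a compact convex set. A functional of norm one on $W^\Omega$ has the form $f \mapsto \E\dprod{f(\bx)}{z}$, where $(\bx,z)$ is a finitely supported random pair with $\bx \in \Omega$ and $|z|=1$. It is bounded above on our convex set only if
\begin{equation}\label{Eq:Relation}
\E\dprod{T(\bx)}{z} = 0 \quad \text{for every multilinear } T.
\end{equation}
In that case its supremum is $\rho\|H\|_2$, where $H = \E_{\bx,z}[\Phi(\bx)z]$ is a $W$-valued function of the $\xi_i$. By the separation theorem, it is enough to deduce from \eqref{Eq:Relation} that
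\begin{equation}\label{Eq:Dual}
\E\dprod{\psi(\bx)}{z} \leq C\epsilon\Lambda_n(s) + \rho\|H\|_2 .
\end{equation}

\emph{Step 2: superposition.} Take independent copies $(x_{1l},\ldots,x_{nl},z_l)$ of $(\bx,z)$ and independent uniform signs $r_{il}$. For $t \geq 1$ define
\[
X_i = \sum_{l=1}^t r_{il}x_{il}, \qquad Z = \sum_{l=1}^t r_{1l}\cdots r_{nl}\, z_l, \qquad b_t = \frac{1}{t}\,\E\dprod{\psi(X_1,\ldots,X_n)}{Z}.
\]
By homogeneity, $b_1$ is the left side of \eqref{Eq:Dual}.

To compare $b_{2t}$ with $b_t$, split the sums into independent halves, $X_i = X_i' + X_i''$ and $Z = Z' + Z''$, and apply \eqref{Eq:Expand}. Suppose a term of the expansion uses $X_i''$ for some $i$. Reversing the signs $r_{il}$ of the first half leaves this term unchanged and reverses $Z'$, so its inner product with $Z'$ has mean zero. The same holds with the halves exchanged. The two surviving inner products each have mean $tb_t$.

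Given the tuples, the variables $|X_i'| + |X_i''|$ are independent for different $i$, with second moments at most $4t$. Also $\E|Z|^2 = 2t$. Cauchy--Schwarz therefore gives
\[
|b_{2t} - b_t| \leq \frac{n\epsilon(4t)^{n/2}(2t)^{1/2}}{2t} \leq C\epsilon\, t^{(n-1)/2}.
\]
Now take $t = s$, and define $\tilde b$ like $b_s$ but with $X_i + \xi_i$ in place of $X_i$, the $\xi_i$ being independent of everything else. In \eqref{Eq:Expand}, any term that uses $\xi_i$ is odd in $\xi_i$ and contributes zero. The same estimate gives $|\tilde b - b_s| \leq C\epsilon s^{(n-1)/2}$. Summing over powers of two,
\[
|b_1 - \tilde b| \leq C\epsilon\Lambda_n(s).
\]

\emph{Step 3: removing one tuple.} Write $(\bx,z)$ and $r_i$ for the first copy and its signs, and put $Y_i = \xi_i + \sum_{l=2}^s r_{il}x_{il}$. The $s$ copies are exchangeable, so
\[
\tilde b = \E\big[r_1\cdots r_n \dprod{\psi(Y_1 + r_1x_1,\ldots,Y_n + r_nx_n)}{z}\big].
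\]
Condition on the tuples with $l \geq 2$, but not on their signs. The $Y_i$ are then independent, with $\|Y_i\|_2^2 \leq 2s$. Choose a multilinear $T$ with $\|(\psi - T)(Y_1,\ldots,Y_n)\|_2 \leq \rho$. This choice does not depend on the first copy.

If $\psi$ is replaced by $T$ in the last display, averaging over $r_1,\ldots,r_n$ leaves $\E\dprod{T(\bx)}{z}$, which is zero by \eqref{Eq:Relation}. We may therefore replace $\psi$ by $\psi - T$. Shifting $\xi_i$ by $r_ix_i$ multiplies its density by $\exp(\kappa r_i\dprod{\xi_i}{x_i} - \kappa/2)$. Multiplying this factor by $r_i$ and averaging over $r_i$ gives $\ell(\xi_i,x_i)$. The conditional value of $\tilde b$ is thus
\[
\E\dprod{(\psi - T)(Y_1,\ldots,Y_n)}{H(\xi_1,\ldots,\xi_n)} \leq \rho\|H\|_2 .
\]
Together with Step 2, this proves \eqref{Eq:Dual}.
\end{proof}
\end{lemma}

To use the lemma we need a good value of $B$. It comes from the known logarithmic bound for one argument (see \cite{elp,kp,bk}), which we rederive for completeness.

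\begin{lemma}[Linear Approximation]\label{Lm:Linear}
If $F: \R^d \to W$ has defect $\epsilon$, some linear map $T$ satisfies $|F(x) - Tx| \leq C\epsilon\log(2d)|x|$ for all $x$. Every $n$-order binding of defect $\epsilon$ is $C\epsilon\log(2d)$-multilinear in mean square.
\begin{proof}
Adding one coordinate at a time gives $|F(x) - \sum x_iF(e_i)| \leq 2d\epsilon|x|$. So Lemma \ref{Lm:Smooth} applies with $n=1$ and $B = 2d\epsilon$. Choose $d^3 \leq s < 2d^3$. By \eqref{Eq:Phi}, on unit vectors $\Phi$ is within $\kappa^{3/2}$ of a linear map. Since $\rho\kappa^{3/2} = 2\sqrt{2}\,\epsilon d^{5/2}/s \leq 3\epsilon$, the first claim follows.

For the second, work in the space of square-integrable $W$-valued functions of independent $Y_1,\ldots,Y_n$. Let $\Pi_i$ be the orthogonal projection onto functions linear in $Y_i$. By independence these projections act on different tensor factors, and $\Pi_1\cdots\Pi_n\psi$ is multilinear. Applying the first claim with all other arguments fixed gives
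\[
\|\psi - \Pi_i\psi\|_2 \leq C\epsilon\log(2d)\prod_l\|Y_l\|_2 .
\]
Finally, $\|\psi - \Pi_1\cdots\Pi_n\psi\|_2 \leq \sum_i\|\psi - \Pi_i\psi\|_2$.
\end{proof}
\end{lemma}

\subsection{Approximate Generality of the Tensor Product}

\begin{theorem}[Approximate Generality]\label{Thm:General}
Let $n \geq 1$, let $\psi: V^n \to W$ have defect $\epsilon$, and let $N \geq d^{3/2}$ be an integer. There are a linear map $\psi^*: V^{\otimes n} \to W$ and a subspace $W_0 \subseteq W$ of dimension at most $N$ such that every unit tuple satisfies
\[
\operatorname{dist}\big(\psi(\bv) - \psi^*(v_1\otimes\cdots\otimes v_n),\, W_0\big) \leq C\epsilon\,\Lambda_n\!\left(\frac{d}{\log N}\right).
\]
\begin{proof}
Let $s$ be the least element of $\{1,2,4,\ldots\}$ with $s \geq 12nd/\log N$. Then
\[
e^{n\kappa} \leq N^{1/12}, \qquad s \leq 1 + \frac{24nd}{\log N} \leq CN^{2/3}.
\]
Apply Lemma \ref{Lm:Smooth} with $B = C\epsilon\log(2d)$. Let $\psi^*$ be the linear map induced by $T$, and let $W_0$ be spanned by the top $N$ left singular vectors of $A$, or all of them if there are fewer. The remaining singular values are at most $\rho/\sqrt{N}$. By \eqref{Eq:Phi},
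\[
\operatorname{dist}(A\Phi(\bv),W_0) \leq \frac{\rho\, e^{n\kappa/2}}{\sqrt{N}} \leq C\epsilon\, s^{(n-1)/2}\log(2d)\sqrt{\frac{s\,e^{n\kappa}}{N}} .
\]
The square root is at most $CN^{-1/8}$, which absorbs $\log(2d)$. The total error is at most $C\epsilon\Lambda_n(s) \leq C\epsilon\Lambda_n(d/\log N)$.
\end{proof}
\end{theorem}

\subsection{Summary}
A binding of small defect is the sum of a linear image of the tensor product, a map into $N$ further dimensions, and a uniformly small error. For $n \geq 2$ we may take $N$ far below $d^n$, and the bound does not depend on the dimension of $W$. Corollary \ref{Cor:Sharp} will show that the error has the optimal order for every permitted $N$.

\section{Superposition Defect and Errorless Unbinding}
We now fix orthonormal embeddings $e_1,\ldots,e_d$. For a string $J = (j_1,\ldots,j_n)$, write $\boldsymbol{e}_J = (e_{j_1},\ldots,e_{j_n})$.

\begin{definition}[Errorless Scheme]
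An \textbf{errorless scheme} of dimension $m$ consists of a binding $\psi: V^n \to \R^m$ with $|\psi(\boldsymbol{e}_J)| \leq 1$ for all $J$, and operations $U_1,\ldots,U_n: V^{n-1}\times\R^m \to V$ such that
\[
U_i(\boldsymbol{e}_I,\psi(\boldsymbol{e}_J)) = \begin{cases} e_{j_i} & \text{if deleting the $i^{th}$ entry of $J$ gives $I$},\\ 0 & \text{otherwise.}\end{cases}
\]
Its defect is the largest defect of $\psi,U_1,\ldots,U_n$. We write $\epsilon_n(d,m)$ for the infimum of this quantity over all such schemes.
\end{definition}

For $n = 2$ these are the correct, zero-error left and right unbindings of \cite{qiu}. The condition $|\psi(\boldsymbol{e}_J)| \leq 1$ fixes the scale, since otherwise one could shrink the defect of $U_i$ by enlarging $\psi$. The tensor product shows that $\epsilon_n(d,d^n) = 0$.

\subsection{Rademacher Codes and a Logarithmic Cleanup}
We need two standard estimates. The first is the restricted isometry property, and both follow the argument of \cite{bddw}. A vector is \emph{$q$-sparse} if it has at most $q$ non-zero entries.

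\begin{lemma}[Rademacher Codes]\label{Lm:Codes}
There is an absolute constant $C_0 \geq 2$ with the following property. For all $m \geq 1$ and $M \geq 3$, some $m \times M$ matrix $\Gamma$ with entries $\pm m^{-1/2}$ has a crosstalk matrix $R = \Gamma^T\Gamma - I$ such that:
\begin{enumerate}
\item For every integer $1 \leq q \leq m/\log M$ and all $q$-sparse unit vectors $a,a'$,
\[ |\dprod{a'}{Ra}| \leq C_0\sqrt{q\log M/m}. \]
\item If $M = d^n$ and $m \geq d$, then for every unit tuple $\bv$ and every $(d/\log M)$-sparse unit vector $a \in \R^M = V^{\otimes n}$,
\[ |\dprod{v_1\otimes\cdots\otimes v_n}{Ra}| \leq C\sqrt{d/m}. \]
\end{enumerate}
\begin{proof}
Choose the signs independently. For fixed unit $a,a'$, the variable $\dprod{a'}{Ra}$ is an average of $m$ independent centered products of two sub-Gaussian variables. Bernstein's inequality \cite{vershynin} gives an absolute $c_0>0$ with
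\[
P(|\dprod{a'}{Ra}| > x) \leq 2\exp(-c_0m\min(x,x^2)).
\]
For the first claim, take a $1/4$-net of the unit sphere on each support. There are at most $(9M)^{2q} \leq M^{6q}$ pairs of net points, and the supremum is at most twice the maximum over these pairs. The failure probability is at most $\sum_{q\geq1} 2M^{6q - c_0C_0q/2}$, which is below $1/4$ for large $C_0$.

For the second, use nets of mesh $1/(2n+2)$ in all $n+1$ arguments, again losing a factor of two. There are at most $e^d(4n+5)^{(n+1)d}$ choices. With $x = (C/2)\sqrt{d/m}$ and $C \geq 2$, each fails with probability at most $2e^{-c_0Cd/2}$. The total is below $1/4$ for large $C$.
\end{proof}
\end{lemma}

For an integer $s$, call unit vectors $u_1,\ldots,u_M$ an \emph{$s$-code} if
\[
\sum_{j\in S}\dprod{x}{u_j}^2 \leq 2|x|^2 \qquad \text{for all $x$ and all $|S| \leq s$.}
\]
Put $\tau = \sqrt{2/s}$. For any $x$, fewer than $s$ indices satisfy $|\dprod{x}{u_j}| > \tau|x|$.

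A cleanup step discards the small correlations with the codewords. To keep its defect small, we phase each correlation in over many scales. The resulting map, and the estimate for it, are truncated forms of those of Kalton and Peck \cite{kp}.

\begin{lemma}[Logarithmic Cleanup]\label{Lm:Ramp}
Take an $s$-code, let $\tau < \beta \leq 1$, and put $L = \log(\beta/\tau)$. Let $\varphi(t)$ equal $0$ for $t \leq \tau$, $\log(t/\tau)/L$ for $\tau \leq t \leq \beta$, and $1$ for $t \geq \beta$. Define $h(0) = 0$ and
\[
h(x)_j = \dprod{x}{u_j}\;\varphi\!\left(\frac{|\dprod{x}{u_j}|}{|x|}\right).
\]
Then $h(x)$ is $s$-sparse, $|h(x)| \leq \sqrt{2}|x|$, and $h$ has defect at most $11/L$.
\begin{proof}
Only the defect needs proof. Suppose $x_1+x_2+x_3 = 0$ and $\sum|x_l| = 1$. Fix $j$, and put $t_l = \dprod{x_l}{u_j}$ and $t = \sum|t_l|$. We omit terms with $t_l = 0$. Since $\sum t_l = 0$ and $|\varphi(p) - \varphi(q)| \leq |\log(p/q)|/L$,
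\begin{align*}
\Big|\sum_l h(x_l)_j\Big| &= \Big|\sum_l t_l\big(\varphi(|t_l|/|x_l|) - \varphi(t)\big)\Big|\\
&\leq \frac{1}{L}\sum_l |t_l|\Big(\log\frac{t}{|t_l|} + \log\frac{1}{|x_l|}\Big) \leq \frac{1}{L}\sum_l|t_l|\log\frac{3}{|x_l|}.
\end{align*}
The last step uses that a distribution on three points has entropy at most $\log 3$. At most $3s$ indices $j$ contribute, and on them the vector $(\dprod{x_l}{u_j})_j$ has norm at most $\sqrt{6}|x_l|$. Hence
\[
\Big|\sum_l h(x_l)\Big| \leq \frac{\sqrt{6}}{L}\sum_l|x_l|\log\frac{3}{|x_l|} \leq \frac{2\sqrt{6}\log 3}{L}.
\]
Apply this, after scaling, to $x$, $y$, and $-x-y$, whose norms sum to at most $2(|x|+|y|)$.
\end{proof}
\end{lemma}

\subsection{The Defect Needed for Compression}

\begin{theorem}[Errorless Unbinding]\label{Thm:Unbind}
For $n \geq 2$ and $d \leq m \leq d^n/2$,
\[
\epsilon_n(d,m) \asymp \frac{1}{\log d}\sqrt{\frac{d}{m}} .
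\]
This order is attained by a scheme whose binding is multilinear and whose unbindings are linear in each key. On every weighted superposition of at most $\sqrt{d}$ of the vectors $\psi(\boldsymbol{e}_J)$, and for arbitrary keys, that scheme returns exactly what tensor product unbinding returns.
\begin{proof}
Put $M = d^n$.

\emph{Lower bound.} Take an errorless scheme of defect $\epsilon$. By Lemma \ref{Lm:Linear} in dimension $m$, for each string $I$ of length $n-1$ there is a linear map $A_I: \R^m \to V$ with
\[
|U_n(\boldsymbol{e}_I,z) - A_Iz| \leq \delta|z|, \qquad \delta = C\epsilon\log(2m) \leq C\epsilon\log d.
\]
It suffices to show $\delta \geq c\sqrt{d/m}$. As $m \geq d$, we may assume $\delta \leq 1/10$.

We use the trace argument of Welch \cite{welch}. Let $G$ be the $M\times M$ matrix whose entry in row $(I,j)$ and column $J$ is $\dprod{e_j}{A_I\psi(\boldsymbol{e}_J)}$. It has rank at most $m$. Each column consists of $d^{n-1}$ blocks, and each block is within $\delta$ of the corresponding block of the identity matrix. Therefore
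\[
M^2(1-\delta)^2 \leq (\operatorname{tr}G)^2 \leq m\|G\|_F^2 \leq mM\big((1+\delta)^2 + d^{n-1}\delta^2\big).
\]
Since $M/m \geq 2$, we get $d^{n-1}\delta^2 \geq 0.81M/m - 1.21 \geq M/(5m)$. Thus $\delta^2 \geq d/(5m)$.

\emph{Upper bound.} Take $\Gamma$ and $R$ from Lemma \ref{Lm:Codes}, and define
\[
\psi(\bv) = \Gamma(v_1\otimes\cdots\otimes v_n).
\]
The vectors $\psi(\boldsymbol{e}_J)$ are the unit columns of $\Gamma$. Choose
\[
s = \lfloor d^{3/4}\rfloor, \qquad \beta = d^{-1/4}, \qquad L = \log(\beta/\tau), \qquad \eta = C_0\sqrt{2s\log M/m}.
\]
For large $d$ we have $L \geq \frac{1}{10}\log d$, $\eta \leq 1/L \leq 1/2$, and $3s \leq d/\log M$. By the first part of Lemma \ref{Lm:Codes} with $q = 2s$, the columns form an $s$-code, and $|\Gamma a| \geq |a|/\sqrt{2}$ for $2s$-sparse $a$. Let $h$ be the map of Lemma \ref{Lm:Ramp}.

We claim that $h$ nearly recovers short superpositions. Let $a \neq 0$ be $\sqrt{d}$-sparse and $z = \Gamma a$, so that $\Gamma^Tz = a + Ra$. Put $f(t) = t\,\varphi(|t|/|z|)$. This function is $(1+1/L)$-Lipschitz, and $h(z) = f(a+Ra)$ entrywise. Both $h(z)$ and $f(a)$ are supported in one set of at most $2s$ indices, on which $Ra$ has norm at most $\eta|a|$. So
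\[
|h(z) - f(a)| \leq 2\eta|a| \leq 3|z|/L.
\]
Next, $f(t) = t$ for $|t| \geq \beta|z|$, while for smaller $|t|$,
\[
|t - f(t)| \leq \frac{|t|}{L}\log\frac{\beta|z|}{|t|} \leq \frac{\beta|z|}{L}.
\]
As $a$ has at most $\beta^{-2}$ non-zero entries, $|f(a) - a| \leq |z|/L$. This proves $|h(z) - a| \leq 4|z|/L$.

Define $\tilde h(\Gamma a) = a$ for $\sqrt{d}$-sparse $a$, and $\tilde h = h$ elsewhere. This is well defined, because $\Gamma$ has no non-zero $2s$-sparse vector in its kernel. The map $\tilde h$ is Borel and homogeneous, its values are $s$-sparse, and by the claim its defect is at most $(11+8)/L$. Put
\[
g(z) = \Gamma^Tz - R\,\tilde h(z) \in V^{\otimes n},
\]
and let $U_i$ contract $g(z)$ with the keys in all positions except the $i^{th}$. For $\sqrt{d}$-sparse $a$ we have $g(\Gamma a) = a + Ra - Ra = a$, which gives the stated exactness.

Finally, $g(x+y) - g(x) - g(y) = -Rw$, where $w = \tilde h(x+y) - \tilde h(x) - \tilde h(y)$ is $3s$-sparse and $|w| \leq 19(|x|+|y|)/L$. By the second part of Lemma \ref{Lm:Codes}, contracting $Rw$ with $n-1$ unit keys gives a vector of norm at most $C\sqrt{d/m}\,|w|$. So each $U_i$ has defect at most $C\sqrt{d/m}/\log d$.
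\end{proof}
\end{theorem}

\subsection{Summary}
The two ends of the range of $m$ mark the limits of the results on unbinding in \cite{qiu}:
\begin{enumerate}
\item The tensor product has the least dimension, up to a factor of two, among errorless schemes of defect below $c\,d^{-(n-1)/2}/\log d$. This threshold has the right order.
\item At $m = d$ the optimal defect is of order $1/\log d$. The impossibility of errorless unbinding for a binary binding $V \times V \to V$ therefore does not extend to any fixed positive defect.
\end{enumerate}

\section{Capacity Analysis}
Tuples with orthonormal bound vectors can be detected without error by inner products, in superpositions of any size. A multilinear binding has at most $d^n$ such tuples. We now construct bindings with many more. For $n \geq 2$ the construction is a Hadamard product of random features, minus the same product computed from clipped features.

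\subsection{Bindings with Many Orthonormal Tuples}

\begin{lemma}[Clipped Hadamard Binding]\label{Lm:Clip}
For $n \geq 1$ and $M \geq 3$, there are unit vectors $u_1,\ldots,u_M \in V$ and a binding $\psi: V^n \to \R^M$, of defect at most $C/\Lambda_n(d/\log M)$, such that the vectors $\psi(u_j,\ldots,u_j)$ are orthonormal. When $n=1$ we also have $|\psi(x)| \leq \sqrt{2}|x|$.
\begin{proof}
Let $w_1,\ldots,w_M$ be the standard basis of $\R^M$, and let $s = \lfloor d/(C_0^2\log M)\rfloor$.

If $s < 8$, a bounded defect suffices. Take the $u_j$ on distinct lines, set $\psi(t_1u_j,\ldots,t_nu_j) = t_1\cdots t_n w_j$, and let $\psi$ vanish elsewhere. Then $|\psi(\bv)| \leq \prod|v_i|$, so the defect is at most $2$.

Suppose $s \geq 8$, so that $\tau \leq 1/2$. Let the $u_j$ be the columns given by Lemma \ref{Lm:Codes} with $m = d$. Its first part, with $q = s$ and $q = 1$, shows that they form an $s$-code and that $|\dprod{u_j}{u_l}| \leq \tau$ for $j \neq l$. If $n = 1$, take $\psi = h$ from Lemma \ref{Lm:Ramp} with $\beta = 1$. Then $\psi(u_j) = w_j$, and the defect is at most $22/\log(s/2)$.

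If $n \geq 2$, let $\theta$ clip a real number to $[-\tau,\tau]$. For a unit tuple put $a_{ij} = \dprod{v_i}{u_j}$ and
\[
\psi_0(\bv)_j = \prod_{i=1}^n a_{ij} - \prod_{i=1}^n\theta(a_{ij}).
\]
This is odd in each argument, so it extends by homogeneity to a binding. We have $\psi_0(u_j,\ldots,u_j) = (1-\tau^n)w_j$. To bound the defect in the first position, write
\[
\psi_0(\bv)_j = a_{1j}\Big(\prod_{i\geq2}a_{ij} - \prod_{i\geq2}\theta(a_{ij})\Big) + \big(a_{1j} - \theta(a_{1j})\big)\prod_{i\geq2}\theta(a_{ij}).
\]
The first term is linear in $v_1$. The second is at most $\tau^{n-1}|a_{1j}|$ in size, and it vanishes outside the fewer than $s$ indices with $|a_{1j}| > \tau$. As a vector it thus has norm at most $\sqrt{2}\,\tau^{n-1}$. The other positions are symmetric, so $\psi_0$ has defect at most $2\sqrt{2}\,\tau^{n-1}$. Take $\psi = \psi_0/(1-\tau^n)$.
\end{proof}
\end{lemma}

\subsection{The Defect Needed for a Given Capacity}
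We use one elementary fact. The squared distances from $M$ orthonormal vectors to a subspace of dimension at most $3M/4$ sum to at least $M/4$. One of the vectors is therefore at distance at least $1/2$.

\begin{theorem}[Capacity]\label{Thm:Capacity}
Let $n \geq 1$.
\begin{enumerate}
\item For $M \geq 2d^n$, the infimum of the defects of $n$-order bindings that send some $M$ unit tuples to orthonormal vectors is of order $1/\Lambda_n(d/\log M)$.
\item For $M \geq 2d$, the infimum of the defects of $n$-order bindings that send all $M^n$ tuples over some $M$ unit vectors to orthonormal vectors is of order $1/\Lambda_1(d/\log M)$.
\end{enumerate}
\begin{proof}
The upper bound in the first claim is Lemma \ref{Lm:Clip}. For the lower bound, take such a binding of defect $\epsilon$ and put $N = \lfloor M/4\rfloor$. If $N \geq d^{3/2}$, Theorem \ref{Thm:General} places all $M$ bound vectors within $C\epsilon\Lambda_n(d/\log M)$ of a subspace of dimension at most $d^n + N \leq 3M/4$. This distance must be at least $1/2$. The case $N < d^{3/2}$ arises only for $n = 1$. There $\Lambda_1(d/\log M) \asymp \log d$, and Lemma \ref{Lm:Linear} gives the same conclusion.

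For the lower bound in the second claim, fix $n-1$ arguments at one of the $M$ vectors and apply the first claim to the remaining argument. For the upper bound, let $h$ be the one-argument map of Lemma \ref{Lm:Clip} and bind by $h(v_1)\otimes\cdots\otimes h(v_n)$. Its defect is at most $2^{(n-1)/2}$ times that of $h$.
\end{proof}
\end{theorem}

\begin{corollary}[Sharpness of Approximate Generality]\label{Cor:Sharp}
For every $n \geq 1$, $N \geq d^{3/2}$, and $\epsilon > 0$, some binding $\psi$ of defect at most $\epsilon$ has the following property. For every linear map $\psi^*$ and every subspace $W_0$ of dimension at most $N$, some unit tuple satisfies
\[
\operatorname{dist}\big(\psi(\bv) - \psi^*(v_1\otimes\cdots\otimes v_n),\,W_0\big) \geq c\,\epsilon\,\Lambda_n\!\left(\frac{d}{\log N}\right).
\]
\begin{proof}
Take the binding of Lemma \ref{Lm:Clip} with $M = 2(N + d^n)$, so that $\log M \asymp \log N$. The image of $\psi^*$ and $W_0$ together span at most $M/2$ dimensions. One of the $M$ orthonormal bound vectors is at distance at least $1/2$ from this span. Now multiply the binding by $c\,\epsilon\Lambda_n(d/\log N)$.
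\end{proof}
\end{corollary}

\section{Defect and Dimension Comparison}
For $n \geq 2$, the table lists four ways to outperform the tensor product and the exact order of the defect that each requires.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l}
Goal & Least defect\\ \hline
Errorless unbinding in $\lfloor d^n/2 \rfloor$ dimensions & $d^{-(n-1)/2}/\log d$\\
Orthonormal bindings of $2d^n$ tuples & $(\log d/d)^{(n-1)/2}$\\
Errorless unbinding in $d$ dimensions & $1/\log d$\\
Orthonormal bindings of all tuples over $2d$ objects & $1/\log d$
\end{tabular}
\end{center}

Past the second threshold, capacity grows quickly. By Theorem \ref{Thm:Capacity}, for $C(\log d/d)^{(n-1)/2} \leq \epsilon \leq c$, the largest number of unit tuples that can be bound orthonormally with defect at most $\epsilon$ is
\[
\exp\big(\Theta(d\,\epsilon^{2/(n-1)})\big).
\]
For binary bindings the threshold is $\sqrt{\log d/d}$. This is also the size of the largest inner product among $d$ normalized Rademacher codes, an error that VSA/HDC schemes already accept.

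\section{Conclusion}
Theorem \ref{Thm:General} and Corollary \ref{Cor:Sharp} give the optimal form of the generality of the tensor product under approximate superposition, modulo $N \geq d^{3/2}$ dimensions. Theorems \ref{Thm:Unbind} and \ref{Thm:Capacity} give the order of the defect needed to compress it or to exceed its capacity. In every row of the table this defect tends to zero as $d$ grows, so the special position of the tensor product depends on superposition holding to a precision that increases with the dimension.

Two ranges are not settled here. One is errorless unbinding for $d^n/2 < m < d^n$. The other is Theorem \ref{Thm:General} for $N < d^{3/2}$, including $N = 0$. Our examples also compare their input with every codeword, and we make no claim about fast evaluation.

\end{document}
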